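\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Smt}{\widehat{S}^{\mathrm{mt}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\sech}{sech}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\title[Worst-case risk for multi-tapering]{Worst-case spectral-norm risk rates for Thomson's multi-taper estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A stationary Gaussian process on $\Z^d$ with a $C^2$ spectral density is observed at $N$ points, and its covariance is estimated with $\lceil NW^d\rceil$ Slepian tapers of bandwidth $W$. We determine, up to powers of $\log N$, the largest spectral-norm risk among domains with perimeter at most $P$ and diameter at most $e^D$, when $C_*N^{1-1/d}\le P\le NW$ and $D\ge C_*\log N$ for a dimensional constant $C_*$. This shows how far the risk bound of Romero and Speckbacher can be improved. If $P$ is a large constant multiple of $N^{1-1/d}$ and $d\ge2$, their rate $N^{-4/(3d)}$ holds up to powers of $\log N$ with no restriction on the diameter, and its exponent is then sharp. Under their restriction $D=N^{1/d}$, the best worst-case rate in dimensions $3$ and $4$ is $N^{-4/(d+5)}$, which is slower than the pointwise rate. The extremal domains are disconnected and depend on $W$.
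\end{abstract}
\maketitle

\section{Introduction}

Let $X=\{X_n:n\in\Z^d\}$ be a real, centered, stationary Gaussian process, with covariance $\Sigma_{n,m}=\sigma_{n-m}$ and \emph{spectral density}
\[
S(\xi)=\sum_{n\in\Z^d}\sigma_ne^{2\pi i\langle\xi,n\rangle}.
\]
We write $\mathcal S$ for the class of $C^2$ spectral densities that are bounded by $1$ together with their partial derivatives of orders one and two. The task is to estimate $S\in\mathcal S$ from one realization of $X$ on a finite \emph{acquisition domain} $\Omega\subset\Z^d$. The loss is $\|S-\widehat S\|_\infty^2$, which is the squared spectral-norm error of the corresponding covariance estimate.

The standard tool is Thomson's multi-taper estimator $\Smt$ \cite{th82}. Suppose that $\Omega$ has $N$ points, perimeter $P$ and diameter $e^D$, and that $K=\lceil NW^d\rceil$ tapers of bandwidth $W$ are used. Building on the pointwise bounds in \cite{abro17,anro20}, Romero and Speckbacher \cite[Theorem 2.1]{rosp} proved that
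\begin{equation}\label{eq:rs}
\E\big\{\|S-\Smt\|_\infty^2\big\}\lesssim \frac DK+\frac{D^2}{K^2}+W^4+\frac{P^2}{N^2W^2}\Big[1+\log\frac NP\Big]^2.
\end{equation}
For intervals this gives the minimax rate of \cite{crz13}. For $d\ge2$ and domains with
\begin{equation}\label{eq:class}
P\le CN^{1-1/d},\qquad D\le N^{1/d},
\end{equation}
it gives the rate $D^{4/3}N^{-4/(3d)}$ \cite[Corollary 2.2]{rosp}. The lower bound in \cite{rosp} comes within logarithmic factors of these rates when $d\le2$ and the diameter is of order $N^{1/d}$. It does not say whether the geometric terms in \eqref{eq:rs} are needed. In particular, the diameter enters \eqref{eq:rs} only through a union bound over frequencies, and it is absent from the pointwise estimates.

The goal of this article is to find the best bound that can be stated in terms of $N$, $P$, $D$ and $W$, up to powers of $\log N$. We do so for $P\le NW$, that is, when the last term of \eqref{eq:rs} is bounded apart from its logarithm. The dependence on the perimeter and on the diameter can both be improved by powers of $N$, and we construct domains showing that the improved bound is attained. In particular, the diameter does affect the risk. Exponentially weak interactions between distant parts of $\Omega$ can decide which tapers are used, and can make the uniform risk polynomially larger than the pointwise risk.

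\section{Results}

\subsection{Multi-taper estimators}
Let $0<W\le1$, and let $B$ be the orthogonal projection of $\ell^2(\Z^d)$ onto the sequences whose Fourier transform is supported in $[-W/2,W/2]^d$. For a finite set $E\subset\Z^d$ with indicator $\chi_E$, let $T_E=\chi_EB\chi_E$, acting on $\ell^2(E)$. The \emph{Slepian tapers} $\nu^{(0)},\dots,\nu^{(N-1)}$ of a domain $\Omega$ with $|\Omega|=N$ are real orthonormal eigenvectors of $T_\Omega$, with eigenvalues $\lambda_0\ge\dots\ge\lambda_{N-1}$. The estimator is
\begin{equation}\label{eq:mt}
\Smt(\xi)=\frac1K\sum_{k=0}^{K-1}\Big|\sum_{n\in\Omega}X_n\nu^{(k)}_ne^{-2\pi i\langle\xi,n\rangle}\Big|^2,\qquad K=\lceil NW^d\rceil .
\end{equation}
The results hold however ties between eigenvalues are resolved. The \emph{perimeter} $N_{\partial\Omega}$ is the number of lattice edges with exactly one endpoint in $\Omega$. We study the \emph{worst-case risk}
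\[
\Risk(N,P,D,W)=\sup_\Omega\ \sup_{S\in\mathcal S}\ \E\big\{\|S-\Smt\|_\infty^2\big\},
\]
where $\Omega$ runs over the domains with
\begin{equation}\label{eq:dom}
|\Omega|=N,\qquad N_{\partial\Omega}\le P,\qquad \diam(\Omega)\le e^D.
\end{equation}
Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, unless stated otherwise. We write $f\lessapprox g$ if $f\le C(\log N)^Cg$ for such a constant $C$, and $f\approx g$ if $f\lessapprox g\lessapprox f$.

\subsection{Worst-case spectral-norm risk rates}
The answer involves three derived quantities:
\[
I=\frac{P}{N^{1-1/d}},\qquad r=PW^{d-1},\qquad \overline D=\min\{D,\,P,\,rI^{d-1}\}.
\]
Thus $I$ is the isoperimetric ratio, and $r$ is the perimeter measured with unit of length $1/W$.

\begin{theorem}\label{thm:main}
For every $d\ge1$ there is a constant $C_*$ such that, whenever $N\ge3$, $0<W\le1$ and
\begin{equation}\label{eq:range}
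C_*N^{1-1/d}\le P\le NW,\qquad D\ge C_*\log N,
\end{equation}
we have
\begin{equation}\label{eq:main}
\Risk(N,P,D,W)\approx\frac1K+W^4+\Big(\frac PN\min\big\{I^d,\,W^{-\frac d{d+1}}\big\}\Big)^2+\frac{\overline D\,(r+\overline D)}{K^2}.
\end{equation}
\end{theorem}

Compared with \eqref{eq:rs}, the factor $W^{-1}$ in the boundary bias becomes $\min\{I^d,W^{-d/(d+1)}\}$. The term $D/K$ gains the factor $r/K\le1$, while the term $D^2/K^2$ is attained. The effect of the diameter stops growing at $D=\min\{P,rI^{d-1}\}$, so that $D=\infty$ is allowed.

We now optimize the bandwidth, which may depend on $N$, $P$ and $D$ but not otherwise on $\Omega$.

\begin{corollary}\label{cor:iso}
Fix $C\ge C_*$, and let $P=CN^{1-1/d}$ and $D\ge C_*\log N$. For large $N$, with constants depending also on $C$,
\begin{equation}\label{eq:cor}
\inf_{0<W\le1}\Risk\approx N^{-\frac4{d+4}}+N^{-\frac2d}+\min\Big\{\Big(\frac D{N^{1+1/d}}\Big)^{\frac4{d+5}},\,N^{-\frac4{3d}}\Big\}.
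\end{equation}
In particular:
\begin{enumerate}
\item[(i)] If $d\ge2$ and $N^{2(d-1)/(3d)}\le D\le\infty$, then $\inf_W\Risk\approx N^{-4/(3d)}$.
\item[(ii)] If $D=N^{1/d}$, which corresponds to the class \eqref{eq:class}, then
\[
\inf_W\Risk\approx\begin{cases}N^{-4/(d+4)},&d=1,2,\\ N^{-4/(d+5)},&d=3,4,5,\\ N^{-2/d},&d\ge6.\end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{rem}[\emph{Uniform and pointwise risk}]
The proof shows that the risk at a single frequency is bounded, up to logarithms, by the first three terms of \eqref{eq:main}. For example, take the class \eqref{eq:class} with $C\ge C_*$, $d=3$ and $W=N^{-1/7}$. The pointwise risk is $\lessapprox N^{-4/7}$ on every domain, whereas $\Risk\approx N^{-3/7}$. In \cite{rosp}, the exponent $4/(3d)$ comes from a bias estimate. That estimate is not sharp, and the exponent is attained in (i) through random fluctuations instead.
\end{rem}

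\subsection{Domains with large perimeter}
When the perimeter is large and the diameter is polynomial in $N$, the third term of \eqref{eq:main} decides the rate.

\begin{corollary}\label{cor:rough}
If $N$ is large, $N^{1-1/(2d)}\le P\le N$ and $D=C_*\log N$, then
\[
\inf_{P/N\le W\le1}\Risk\approx(P/N)^{\frac{4(d+1)}{3d+2}}.
\]
\end{corollary}

Here \eqref{eq:rs} gives the exponent $4/3$. For a time series with gaps ($d=1$), the correct exponent is $8/5$.

The extra factor in the boundary bias and the dependence on the diameter are both caused by the abrupt cut after $K$ tapers. To see this, let $\widehat S^{\mathrm w}$ be defined as in \eqref{eq:mt}, but using all $N$ tapers with weights $\lambda_k/(NW^d)$. This is a smoothed periodogram, and its bias $P/N$ is the classical edge effect \cite{gu82}.

\begin{prop}\label{prop:w}
If $|\Omega|=N\ge3$, $N_{\partial\Omega}\le P$ and $NW^d\ge\log N$, then
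\[
\sup_{S\in\mathcal S}\E\big\{\|S-\widehat S^{\mathrm w}\|_\infty^2\big\}\lesssim\frac{\log N}{NW^d}+W^4+\frac{P^2}{N^2}.
\]
\end{prop}

\begin{rem}[\emph{Suboptimality in dimensions three and four}]
For $d\le4$, Proposition \ref{prop:w} gives the rate $(\log N/N)^{4/(d+4)}$ uniformly on the class \eqref{eq:class}. By Corollary \ref{cor:iso}, when $d=3,4$ and $C\ge C_*$, the worst-case risk of Thomson's estimator on this class is larger by a power of $N$, for every bandwidth $W=W(N)$.
\end{rem}

\subsection{Proofs}
The bias bounds in \cite{abro17,anro20} compare the spectral window with a box in the $L^1$ norm. We use its second moment instead, as in \cite{risi95}. This requires control of the small eigenvalues of $T_\Omega$, which we obtain from the one-dimensional estimates of \cite{krd21} by a dyadic decomposition. The idea of such decompositions comes from \cite{mrs24,kl26}, where the boundary is assumed to be Ahlfors regular or to have finite Minkowski content. Bounds on $\trace(T-T^2)$ in terms of perimeters alone appear in \cite{anro20,him26}. For the fluctuations, we apply the concentration argument of \cite{rosp} separately to a smooth function of $T_\Omega$ and to a small remainder.

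The main work lies in the examples. We join a large cube with many small components, chosen so that the cut after $K$ tapers falls at a prescribed level of the spectrum. Doing so with perimeter of order $N^{1-1/d}$ requires a quantitative form of Landau's theorem on where the eigenvalues cross $1/2$ \cite{la93,zw17}. Cutting at a low level admits very irregular tapers, which yields the bias term. Cutting through a cluster of nearly equal eigenvalues selects tapers that are spread over distant components. These tapers are identified by degenerate perturbation theory \cite{ka}. The estimator then contains a lacunary Fourier series, whose maximum we estimate with a Riesz product, as in Sidon's theorem \cite{zy}.

\section{Conclusions}
In the range \eqref{eq:range}, Theorem \ref{thm:main} leaves only powers of $\log N$ to be gained in any risk bound for \eqref{eq:mt} that depends on the cardinality, perimeter and diameter alone. We have not determined those powers. The extremal domains are disconnected and are built for a given $W$, so the lower bounds do not cover bandwidths adapted to the spectrum of $T_\Omega$. For connected domains the diameter is at most $N$, and its contribution to the risk is only logarithmic.

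The results also bear on the choice of tapers discussed in \cite[Section 3]{rosp}. Using fewer tapers than the Shannon number is supported by \cite{krd22} for intervals and by \cite{mrs26} on the sphere. Theorem \ref{thm:main} and Proposition \ref{prop:w} provide a benchmark, the worst-case risk over fragmented domains, under which eigenvalue weights can outperform the rule $K=\lceil NW^d\rceil$ by a power of $N$.

\section{Detailed proofs}

\subsection{Preliminaries}
We write $L=N^{1/d}$, $\Lambda=\log N$ and $[a]=\{1,\dots,a\}$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_s$. The operator $B$ is convolution with $b(h)=\prod_j\frac{\sin(\pi Wh_j)}{\pi h_j}$. We have $b(0)=\|b\|_2^2=W^d$ and
\begin{equation}\label{eq:b}
|b(h)|\le1/|h_1|,\qquad b(h)\ge(2W/\pi)^d\ \text{ if }\|h\|_\infty\le1/(2W).
\end{equation}
In particular $\trace T_E=|E|W^d$. Let $\Pi_E(\theta)$ be the spectral projection of $T_E$ for $(\theta,\infty)$, and $n_E(\theta)$ its rank. We abbreviate $T=T_\Omega$, and let $\Pi$ be the projection onto the first $K$ tapers.

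For one-dimensional intervals and $W<1$, \cite[Corollary 1]{krd21} gives
\begin{equation}\label{eq:krd}
|n_{[a]}(\theta)-aW|\lesssim\log(2+aW)\log\frac1{\theta(1-\theta)},\qquad0<\theta<1.
\end{equation}
The matrix of a box is a tensor product, so $n_{[a]}(\theta^{1/d})^d\le n_{[a]^d}(\theta)\le n_{[a]}(\theta)^d$. Hence, for $a\le2N$,
\begin{equation}\label{eq:cube}
|n_{[a]^d}(\theta)-(aW)^d|\lesssim\Lambda^2(aW+\Lambda^2)^{d-1},\qquad N^{-20}\le\theta\le1-N^{-20}.
\end{equation}

For Hermitian matrices $A,A'$ and Lipschitz $f$, computing matrix entries between the two eigenbases shows that
\begin{equation}\label{eq:lip}
\|f(A)-f(A')\|_F\le\operatorname{Lip}(f)\|A-A'\|_F.
\end{equation}
Weyl's inequality and \eqref{eq:lip}, with $f$ rising linearly from $0$ to $1$ on $[\theta-\gamma/2,\theta+\gamma/2]$, give the following standard fact.

\begin{lemma}\label{lem:pert}
Let $\theta$ be at distance at least $\gamma$ from the spectrum of $A$, and let $\|A-A'\|_F\le\eta\gamma$ with $\eta<1/2$. Then the spectral projections of $A$ and $A'$ for $(\theta,\infty)$ have equal rank, and differ by at most $\eta$ in Frobenius norm.
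\end{lemma}

We identify $X$ with its restriction to $\Omega$, so that $\E\|X\|_2^4\le3N^2$. Put $(M_\xi X)_n=e^{2\pi i\langle\xi,n\rangle}X_n$ and, for a real symmetric matrix $A$,
\[
Z_A(\xi)=\langle AM_\xi X,M_\xi X\rangle,\qquad w_A(\xi)=\sum_{n,m}A_{n,m}e^{-2\pi i\langle\xi,n-m\rangle}.
\]
Then $\Smt=Z_\Pi/K$, $\widehat S^{\mathrm w}=Z_T/(NW^d)$ and $\E Z_A=S*w_A$. With $\nabla_jf(x)=f(x+e_j)-f(x)$, and sequences extended by zero to $\Z^d$, define
\[
\En(A)=\trace(\nabla^*\nabla A)=\sum_{j=1}^d\int_{[-1/2,1/2]^d}4\sin^2(\pi\xi_j)\,w_A(\xi)\,d\xi.
\]
If $A\ge0$ has trace one, $w_A$ is an even probability density, and
\begin{equation}\label{eq:bias}
\sup_{S\in\mathcal S}\|\E Z_A-S\|_\infty\asymp\En(A).
\end{equation}
The upper bound is Taylor's formula. For the lower bound, take $S=c\sum_j\sin^2(\pi\xi_j)$ and evaluate at $0$.

Since $\|\Sigma\|_s\le1$, the Hanson--Wright inequality \cite{ruve13} bounds the probability that $|Z_A(\xi)-\E Z_A(\xi)|>s$ by $2\exp(-c\min\{s^2/\|A\|_F^2,s/\|A\|_s\})$. For a finite set $G$ of frequencies and $\|A\|_s\le1$, a union bound therefore gives
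\begin{equation}\label{eq:hw}
\E\max_{\xi\in G}|Z_A(\xi)-\E Z_A(\xi)|^2\lesssim\|A\|_F^2\log(2|G|)+\log^2(2|G|).
\end{equation}
The uniform norm of a trigonometric polynomial of degree $\omega$ in each variable is comparable to its maximum on the grid of mesh $1/(4\omega)$. As in \cite[Section 4.1]{rosp}, it follows that
\begin{equation}\label{eq:diam}
\E\|Z_A-\E Z_A\|_\infty^2\lesssim D\|A\|_F^2+D^2\qquad(\|A\|_s\le1,\ D\ge1).
\end{equation}
For Lipschitz functions of $T$, the diameter can be avoided.

\begin{lemma}\label{lem:smooth}
If $f:[0,1]\to[0,1]$ has Lipschitz constant at most $N^2$, then
\[
\E\|Z_{f(T)}-\E Z_{f(T)}\|_\infty^2\lesssim\Lambda\trace f(T)+\Lambda^2.
\]
\end{lemma}
\begin{proof}
The matrix $T_\xi=M_\xi^*TM_\xi$ is defined like $T$, with the frequency band translated. Hence $\|T_\xi-T_\zeta\|_F^2$ is at most $N$ times the measure of the symmetric difference of the two bands, so it is $\lesssim N\|\xi-\zeta\|_\infty$. Since $Z_{f(T)}(\xi)=\langle f(T_\xi)X,X\rangle$, \eqref{eq:lip} gives $|Z_{f(T)}(\xi)-Z_{f(T)}(\zeta)|\lesssim\|X\|_2^2/N$ when $\|\xi-\zeta\|_\infty\le N^{-7}$. Apply \eqref{eq:hw} on a grid of this mesh.
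\end{proof}

\subsection{Proof of upper bounds}

\begin{proof}[Proof of Proposition \ref{prop:w}]
Use Lemma \ref{lem:smooth} with $f(\lambda)=\lambda$, together with \eqref{eq:bias} and
\[
\frac{\En(T)}{NW^d}=2\sum_{j=1}^d\Big(1-\frac{|\Omega\cap(\Omega+e_j)|}N\cdot\frac{\sin(\pi W)}{\pi W}\Big)\lesssim W^2+\frac PN.\qedhere
\]
\end{proof}

From now on we assume \eqref{eq:range}, which implies
\begin{equation}\label{eq:rel}
C_*\le I\le LW,\qquad I\le r=I(LW)^{d-1}\le NW^d\asymp K.
\end{equation}
Since $0\le\Smt\le\|X\|_2^2/K$, the upper bound in \eqref{eq:main} is trivial if $W>1/4$ or $N$ is bounded. So let $W\le1/4$, let $N$ be large, and let $\Omega$ satisfy \eqref{eq:dom}. Set
\[
\Phi(\delta)=\sum_k\min\{\lambda_k(1-\lambda_k),\delta\}.
\]

\begin{lemma}\label{lem:phi}
We have $\Phi(1)\gtrsim r/I$, and $\Phi(\delta)\lessapprox\min\{r\delta^{1/d},P\delta\}$ for $N^{-2}\le\delta\le1$.
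\end{lemma}
\begin{proof}
\noindent{\bf Step 1}. \emph{Lower bound}. The function $v(h)=|\Omega\triangle(\Omega+h)|$ is even and subadditive, and $\Phi(1)=\trace(T-T^2)=\frac12\sum_hb(h)^2v(h)$. Let $G=\{h\in\Z^d:\|h\|_\infty\le1/(2W)\}$. For $h\in G$, average $v(h)\le v(h')+v(h-h')$ over $h'\in G\cap(h+G)$, a set with at least $2^{-d}|G|$ elements. This shows that $\max_Gv$ is bounded by a constant times the mean of $v$ on $G$. By \eqref{eq:b}, $\Phi(1)\gtrsim W^d\max_Gv$.

Since $\sum_h|\Omega\cap(\Omega+h)|=N^2$, some $h$ with $\|h\|_\infty\lesssim L$ has $v(h)\ge N$. This $h$ is a sum of $O(LW)$ elements of $G$. Thus $\max_Gv\gtrsim N/(LW)$ and $\Phi(1)\gtrsim(LW)^{d-1}=r/I$.

\smallskip
\noindent{\bf Step 2}. \emph{Dyadic decomposition}. Let $\Omega_j$ be the union of the dyadic cubes of side $2^j$ that are more than half filled by $\Omega$. Then $\Omega_0=\Omega$, and $\Omega_j=\emptyset$ once $2^{jd}\ge2N$. Summing over the dyadic cubes $Q$ of side $2^j$ and using $v(h)\le P\|h\|_\infty$, we get
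\[
|\Omega\triangle\Omega_j|\le\sum_Q\frac1{|Q|}\sum_{x,y\in Q}|\chi_\Omega(x)-\chi_\Omega(y)|\le2^{-jd}\sum_{\|h\|_\infty<2^j}v(h)\lesssim2^jP.
\]
Consequently $\chi_{\Omega_j}-\chi_{\Omega_{j+1}}$ is a signed sum of $O(P2^{j(1-d)})$ indicators of cubes of side $2^j$.

\smallskip
\noindent{\bf Step 3}. \emph{Upper bound}. The nonzero singular values of the commutator $[B,\chi_E]$ are the numbers $\sqrt{\lambda(1-\lambda)}$, each taken twice, where $\lambda$ runs over the eigenvalues of $T_E$ in $(0,1)$. If $E$ is one of the cubes of side $2^j$ above, \eqref{eq:cube} shows that $[B,\chi_E]$ is the sum of an operator of rank $\lessapprox(1+2^jW)^{d-1}$ and one of Frobenius norm $O(N^{-9})$. There are $O(P\Lambda)=O(N^2)$ cubes in all. Also, $\|[B,\chi_\Omega-\chi_{\Omega_i}]\|_F^2\le4W^d|\Omega\triangle\Omega_i|$. Summing over $j\ge i$, we obtain $[B,\chi_\Omega]=A_1+A_2$ with
\[
\operatorname{rank}A_1\lessapprox P2^{i(1-d)}+r,\qquad\|A_2\|_F^2\lesssim W^d|\Omega\triangle\Omega_i|+N^{-14}.
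\]
By the Eckart--Young theorem, $\Phi(\delta)\le\delta\operatorname{rank}A_1+\|A_2\|_F^2$. The choice $i=0$ gives $\Phi(\delta)\lessapprox P\delta$, which is at most $r\delta^{1/d}$ if $\delta\le W^d$. If $\delta>W^d$, the choice $2^i\asymp\delta^{1/d}/W$ gives $\Phi(\delta)\lessapprox r\delta^{1/d}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]\mbox{}

\noindent{\bf Step 1}. \emph{Location of the cut}. For $0<\delta\le1/2$,
\begin{equation}\label{eq:count}
NW^d-n_\Omega(\delta)=\sum_{\lambda_k\le\delta}\lambda_k-\sum_{\lambda_k>\delta}(1-\lambda_k)\le3\Phi(\delta)-\Phi(1),
\end{equation}
because the first sum is at most $2\Phi(\delta)$ and the second is at least $\Phi(1)-\Phi(\delta)$. Exchanging $\lambda_k$ and $1-\lambda_k$ gives the same bound for $n_\Omega(1-\delta)-NW^d$. In particular $|K-n_\Omega(1/2)|\lessapprox r$.

Let $\delta_*=\Lambda^{-C}I^{-d}$ with a large constant $C$. Then $\delta_*\ge N^{-2}$ by \eqref{eq:rel}, and $3\Phi(\delta_*)\le\Phi(1)$ by Lemma \ref{lem:phi}. Hence $n_\Omega(1-\delta_*)\le K\le n_\Omega(\delta_*)$, that is,
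\begin{equation}\label{eq:cut}
\lambda_k>\delta_*\ \text{ for }k<K,\qquad\lambda_k\le1-\delta_*\ \text{ for }k\ge K.
\end{equation}

\smallskip
\noindent{\bf Step 2}. \emph{Bias}. The sequences $\psi_k=\lambda_k^{-1/2}B\nu^{(k)}$, $k<K$, are orthonormal in the range of $B$. Thus $\|\nabla\psi_k\|_2\lesssim W$, and $\sum_k|\psi_k(x)|^2\le W^d$ by Bessel's inequality. Since $\nu^{(k)}=\lambda_k^{-1/2}\chi_\Omega\psi_k$, the product rule gives
\[
\|\nabla\nu^{(k)}\|_2^2\lesssim\frac1{\lambda_k}\Big(W^2+\sum_{x,j}|\psi_k(x)|^2|\nabla_j\chi_\Omega(x)|\Big).
\]
We use this when $\lambda_k>\delta$, and $\|\nabla\nu^{(k)}\|_2^2\le4d$ otherwise. The number of $k<K$ with $\lambda_k\le1/2$ is $\lessapprox r$, and $rW^2\le PW^d$. Therefore
\[
\En(\Pi)=\sum_{k<K}\|\nabla\nu^{(k)}\|_2^2\lessapprox KW^2+\frac{PW^d}\delta+\big(K-n_\Omega(\delta)\big)_+.
\]
For $\delta=\delta_*$ the last term vanishes. For $\delta=\frac12W^{d/(d+1)}$ it is $\lessapprox1+r\delta^{1/d}\lesssim1+PW^d/\delta$, by \eqref{eq:count} and Lemma \ref{lem:phi}. Now \eqref{eq:bias} yields
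\begin{equation}\label{eq:biasub}
\|\E\Smt-S\|_\infty\lessapprox W^2+\frac1K+\frac PN\min\big\{I^d,W^{-\frac d{d+1}}\big\}.
\end{equation}

\smallskip
\noindent{\bf Step 3}. \emph{Fluctuations}. Write $\Pi=T+A$. By Lemma \ref{lem:smooth}, $\E\|Z_T-\E Z_T\|_\infty^2\lessapprox K$. Next, $\|A\|_s\le1$ and
\[
\|A\|_F^2\le\sum_{k<K}(1-\lambda_k)+\sum_{k\ge K}\lambda_k\le2\Phi(1)+|K-n_\Omega(1/2)|\lessapprox r.
\]
So \eqref{eq:diam} gives $\E\|Z_A-\E Z_A\|_\infty^2\lessapprox D(r+D)$.

For a second bound, let $f(\lambda)=\min\{1,\lambda(1-\lambda)/\delta_*\}$. By \eqref{eq:cut}, $-f(T)\le A\le f(T)$, so $|Z_A|\le Z_{f(T)}$. Moreover
\[
\E Z_{f(T)}(\xi)\le\trace f(T)=\Phi(\delta_*)/\delta_*\lessapprox\min\{P,rI^{d-1}\}.
\]
Lemma \ref{lem:smooth} then gives $\E\|Z_A\|_\infty^2\lessapprox\min\{P,rI^{d-1}\}^2$. Taking the better of the two bounds, we find
\[
\E\|\Smt-\E\Smt\|_\infty^2\lessapprox\frac1K+\frac{\overline D(r+\overline D)}{K^2}.
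\]
Together with \eqref{eq:biasub}, this proves the upper bound.
\end{proof}

\subsection{Proof of lower bounds}
A lexicographic initial segment of a box meets each axis-parallel line in an interval, so its perimeter is at most that of the box. In particular, there are domains satisfying \eqref{eq:dom}. On any of them, white noise ($S\equiv1$) gives $K\Smt(0)\sim\chi^2_K$. Also $w_{\Pi/K}\le N/K\le W^{-d}$, so at least half of the mass of $w_{\Pi/K}$ lies outside $[-W/4,W/4]^d$. With \eqref{eq:bias}, these two facts show, for every $0<W\le1$, that
\begin{equation}\label{eq:easy}
\Risk\gtrsim1/K+W^4.
\end{equation}
If $N$ is bounded, $W\ge\Lambda^{-d-3}$ or $LW\le\Lambda^4$, then \eqref{eq:easy} gives $\Risk\gtrapprox1$. In these cases the right-hand side of \eqref{eq:main} is $\lessapprox1$, by \eqref{eq:rel} and $\overline D\le r\min\{1/W,I\}^{d-1}$. We may therefore assume that
\begin{equation}\label{eq:standing}
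N\text{ is large},\qquad W\le\Lambda^{-d-3},\qquad LW\ge\Lambda^4.
\end{equation}
The constant $C_*$ is chosen after the other constants below, and the threshold for $N$ is chosen last.

The discrete form of Landau's theorem \cite{zw17} states that the eigenvalues of $T_{[a]}$ satisfy
\begin{equation}\label{eq:zw}
\lambda_{\lfloor aW\rfloor-1}\ge1/2\ge\lambda_{\lceil aW\rceil}.
\end{equation}
We need some room below the level $1/2$.

\begin{lemma}\label{lem:landau}
There is $c_0>0$ such that, with $\varepsilon=c_0\Lambda^{-2}$ and $J_0=[\frac12-2\varepsilon,\frac12-\varepsilon]$,
\[
|n_{[a]^d}(\theta)-(aW)^d|\lesssim(LW)^{d-1},\qquad\theta\in J_0,\quad L/2\le a\le L.
\]
\end{lemma}
\begin{proof}
\noindent{\bf Step 1}. By \eqref{eq:zw} and \eqref{eq:krd}, the first $\lfloor aW\rfloor$ eigenvalues of $T_{[a]}$ are at least $1/2$, and all but $O(\Lambda^2)$ of them exceed $1-1/N$. A product of $d$ of them with at most one exceptional factor exceeds $\frac12-\varepsilon$. The number of other products is $O(\Lambda^4(LW)^{d-2})$. In view of \eqref{eq:standing}, this proves the lower estimate for $n_{[a]^d}(\theta)$. For the upper estimate it suffices to prove, in dimension one, that
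\begin{equation}\label{eq:landau}
n_{[a]}(\tfrac12-2\varepsilon)\le aW+7.
\end{equation}

\smallskip
\noindent{\bf Step 2}. Let $s=\lceil aW/2\rceil$, and let $E$ be a translate of $[a]$ with $WE\subset[-s,s]$. The unit vectors in the range of $B$ are
\[
f(n)=\sqrt W\sum_{k\in\Z}c_k\frac{\sin(\pi(Wn-k))}{\pi(Wn-k)},\qquad\|c\|_2=1.
\]
Impose the $2s+5\le aW+7$ conditions $c_k=0$ for $|k|\le s+2$. By the min-max principle for $B\chi_EB$, \eqref{eq:landau} follows if $\|\chi_Ef\|_2^2\le\frac12-2\varepsilon$ for all such $f$.

The function $G(x)=\sum_k|c_k|/|x-k|$ is convex on $[-s-2,s+2]$, and
\[
\pi^2\|\chi_Ef\|_2^2\le\int_{[-s,s]}G^2\,d\varrho,\qquad\varrho=W\sum_{n\in\Z}\sin^2(\pi Wn)\,\delta_{Wn}.
\]
Summing a geometric series shows that the $\varrho$-measure of an interval differs from half its length by at most $\frac W2+\frac W{2\sin(\pi W)}\le\frac12$. Each superlevel set of $G$ in $[-s,s]$ consists of at most two intervals. Hence
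\[
\int_{[-s,s]}G^2\,d\varrho\le\frac12\int_{-s}^sG^2\,dx+\max_\pm G(\pm s)^2\le\frac12\int_{-s-2}^{s+2}G^2\,dx.
\]
In the last step we used that, by convexity, $G\ge\max_\pm G(\pm s)$ on one of the two added intervals.

\smallskip
\noindent{\bf Step 3}. Let $s'=s+5/2$. Since $|x-k|^{-1}\le\int_{k-1/2}^{k+1/2}|x-y|^{-1}dy$, the integral of $G^2$ over $[-s-2,s+2]$ is at most the squared norm of the operator
\[
\mathcal C:L^2(|y|>s')\to L^2(|x|<s'-\tfrac12)
\]
with kernel $|x-y|^{-1}$. The unitary substitutions $x=s'\tanh u$, $y=s'\coth v$ turn this kernel into $\sech(u-v)$, with $v\in\R$ and $|u|\le u_0=\frac12\log(4s'-1)\lesssim\Lambda$. For a unit vector $\phi$ supported in $[-u_0,u_0]$,
\[
\|\mathcal C^*\phi\|_2^2=\pi^2\int_\R|\widehat\phi(\omega)|^2\sech^2(\pi^2\omega)\,d\omega\le\pi^2(1-c/u_0^2),
\]
because $|\widehat\phi|^2\le2u_0$ leaves at least half of the mass in $|\omega|\ge1/(8u_0)$. Thus $\|\chi_Ef\|_2^2\le\frac12(1-c/u_0^2)$, as required.
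\end{proof}

The next lemma completes a small set $F$ to a domain whose spectrum is cut at a prescribed level. Let $J$ be an interval of length $|J|\ge e^{-D/4}$. We call $(t,J)$ \emph{admissible} if either
\begin{enumerate}
\item[(a)] $t=1$ and $J\subseteq J_0$, or
\item[(b)] $\max\{\Lambda^3/I,4W\}\le t\le1$ and $J\subseteq[t^d,1/2]$.
\end{enumerate}

\begin{lemma}\label{lem:complete}
There is $c_1>0$ with the following property. Let $(t,J)$ be admissible, and let $F\subset\Z^d$ satisfy
\[
N_{\partial F}\le P/2,\quad\diam(F)\le e^{D/4},\quad|F|W^d\le c_1rt,\quad\sup_{\theta\in J}n_F(\theta)\le c_1rt.
\]
Then there are $\theta\in J$ and a domain $\Omega\supseteq F$ satisfying \eqref{eq:dom} such that $\lambda_{K-1}>\lambda_K$ and
\[
\|\Pi-\Pi_F(\theta)\oplus\Pi'\|_F\le N^{-2},
\]
where $\Pi'$ is a real orthogonal projection on $\ell^2(\Omega\setminus F)$ of rank $K-n_F(\theta)$.
\end{lemma}
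\begin{proof}
Put $\rho=c_1rt=c_1It(LW)^{d-1}$, so that $\rho\le c_1NW^d$. Once $c_1$ is fixed, we can make $c_1It$ as large as we wish, since $It\ge C_*$ in case (a) and $It\ge\Lambda^3$ in case (b).

\smallskip
\noindent{\bf Step 1}. \emph{A cube and a slab}. Let $Q$ be the largest cube with $v:=(N-|Q|)W^d\ge14\rho$. If $c_1$ is small, its side lies in $[L/2,L]$. Also $v\le14\rho+O(L^{d-1}W^d)\le15\rho$. By Lemma \ref{lem:landau} in case (a), and by \eqref{eq:cube} in case (b),
\[
\big|n_Q(\theta)-|Q|W^d\big|\le\rho,\qquad\theta\in J.
\]
We also need a set with more large eigenvalues than its trace. Choose $a_1$ with $0.7\le a_1W\le0.75$. Testing on the constant vector, with $\sin(x)/x\ge1-x^2/6$, shows that $T_{[a_1]}$ has an eigenvalue of at least $a_1W(1-(\pi a_1W)^2/36)>0.59$. Let $a_2=\lceil C/W\rceil$ with a large constant $C$. By \eqref{eq:krd}, $n_{[a_2]}(0.9^{1/d})\ge0.99^{1/d}a_2W$. Thus the slab $H=[a_1]\times[a_2]^{d-1}$ satisfies
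\[
n_H(1/2)\ge\tfrac54|H|W^d,\qquad1\asymp|H|W^d\le\rho,\qquad N_{\partial H}\lesssim W^{1-d}.
\]

\smallskip
\noindent{\bf Step 2}. \emph{Adjusting the number of eigenvalues}. Start with the two blocks $F$ and $Q$. Add points one at a time, filling successive copies of $H$ in lexicographic order, until there are $N$ points. At each stage consider the direct sum of the matrices $T_E$ over the blocks $E$. At most $N^2$ eigenvalues occur during this process, so some $\theta\in J$ is at distance at least $\gamma=|J|/(4N^2)$ from all of them.

Initially, the number of eigenvalues above $\theta$ is at most $|Q|W^d+2\rho\le K$. At the end it is at least
\[
|Q|W^d-\rho+\tfrac54(v-2\rho)=NW^d+\tfrac14v-\tfrac72\rho\ge NW^d,
\]
and hence at least $K$. By Cauchy interlacing it increases by $0$ or $1$ at each stage. We stop when it equals $K$.

\smallskip
\noindent{\bf Step 3}. \emph{Adjusting the cardinality}. At most $15\rho W^{-d}$ points are still missing. We supply them as cubes of side $\lfloor t/(4W)\rfloor$, the last of which may be only an initial segment. Each of these blocks has trace at most $t^d/4$, while $\theta\ge t^d/3$ and $t^d\ge1/N$. So their eigenvalues lie below $\theta-\gamma$. The total perimeter of all blocks is at most
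\[
\frac P2+\frac{2dP}I+O(\rho W^{1-d})+O(\rho W^{1-d}/t)\le\Big(\frac12+\frac{2d}{C_*}+O(c_1)\Big)P\le P.
\]

Place the blocks along the first axis with gaps $\lceil N^3/\gamma\rceil$, and let $\Omega$ be their union. Its diameter is $O(N^6e^{D/4})$, hence at most $e^D$. By \eqref{eq:b}, $T_\Omega$ differs from the direct sum by at most $\gamma N^{-2}$ in Frobenius norm. Lemma \ref{lem:pert} gives $n_\Omega(\theta)=K$ and the stated approximation.
\end{proof}

We now construct sets $F$ with delocalized eigenvectors. They consist of ``stars'': each star has a central cube that interacts with several distant leaf cubes, and all other interactions are negligible.

\begin{lemma}\label{lem:star}
Suppose that the largest eigenvalue $\mu$ of $T_{[\ell]^d}$ is at most $1/2$. Let $1\le p\le D/30$ be an integer, and let $Y_1,\dots,Y_m$ be nonempty subsets of $[2\cdot3^p]$. Put $s=\sum_a(1+|Y_a|)$, and assume $s\ell^d\le N$.

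Then there are a union $F$ of $s$ disjoint translates of $[\ell]^d$, with $\diam(F)\le e^{D/4}$, and an interval $J\subset(\mu,\mu+1/N)$, with $|J|\ge e^{-D/4}$, such that the following holds. For $\theta\in J$ we have $n_F(\theta)=m$ and, if $X$ is white noise,
\[
\E\|Z_{\Pi_F(\theta)}-m\|_\infty\ge\E\max_{0\le\tau\le1}\Psi(\tau)-m-O(1/N).
\]
Here
\[
\Psi(\tau)=\frac12\sum_{a=1}^m\Big|g_a+\sum_{y\in Y_a}\omega_{a,y}\,g_{a,y}\,e^{2\pi iy\tau}\Big|^2,\qquad\omega_{a,y}=\frac{1/y}{(\sum_{y'\in Y_a}y'^{-2})^{1/2}},
\]
and the $g_a$, $g_{a,y}$ are independent standard Gaussian variables.
\end{lemma}
\begin{proof}
\noindent{\bf Step 1}. \emph{A single cube}. Let $\mu_1$ and $u_1$ be the top eigenvalue and a real unit eigenvector of $T_{[\ell]}$, so that $\mu=\mu_1^d$. Put $u=u_1^{\otimes d}$. The decay of the Dirichlet kernel gives
\begin{equation}\label{eq:leak}
\|(1-B)\chi_{[\ell]^d}\|_2^2\lesssim\ell^d/(\ell W).
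\end{equation}
Hence $\mu\le1/2$ forces $\ell W\lesssim1$.

On the Fourier side, after rescaling, $T_{[\ell]}/(\ell W)$ corresponds to the operator on $L^2[-\frac12,\frac12]$ with kernel
\[
\frac{\sin(\pi\ell W(x-y))}{\ell\sin(\pi W(x-y))}.
\]
Its normalized top eigenfunction has modulus $(W/\mu_1)^{1/2}|\widehat u_1(Wx)|$. If $W\to0$ and $\ell W\to\vartheta\in[0,\infty)$, the kernel converges uniformly to $\frac{\sin(\pi\vartheta(x-y))}{\pi\vartheta(x-y)}$. The limit has a simple top eigenvalue, whose eigenfunction does not vanish at $\pm\frac12$. For $\vartheta=0$ this is clear. For $\vartheta>0$ the eigenvalues are simple and the eigenfunctions are entire solutions of the prolate differential equation \cite{slpo61}; if such a solution vanished at an endpoint, the equation would force all its derivatives to vanish there.

Uniform convergence of the kernels gives convergence of the eigenvalues and, through the eigenvalue equation, uniform convergence of the top eigenfunctions up to sign. Since $W$ is small, compactness yields $\mu_1\asymp\ell W$ and $|\widehat u_1(W/2)|^2\asymp\ell$. It also shows that $\mu$ is a simple eigenvalue of $T_{[\ell]^d}$, separated from the others by a gap $\gtrsim\mu\gtrsim1/N$.

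Two integrations by parts now give, for $h\in\Z\setminus\{0\}$,
\begin{equation}\label{eq:kappa}
\begin{aligned}
\kappa(h):=\langle Bu(\cdot-he_1),u\rangle&=\mu_1^{d-1}\int_{-W/2}^{W/2}|\widehat u_1(\xi)|^2\cos(2\pi h\xi)\,d\xi\\
&=\alpha\,\frac{\sin(\pi Wh)}h+O(N^3/h^2),
\end{aligned}
\end{equation}
where $\alpha=\mu_1^{d-1}|\widehat u_1(W/2)|^2/\pi$ satisfies $1/N\lesssim\alpha\lesssim N$.

\smallskip
\noindent{\bf Step 2}. \emph{Positions}. Let $R=2\cdot3^p$ and $U=N^{12}R$, so that $U^4\le e^{D/4}$. By Dirichlet's approximation theorem there is a multiple $q$ of $U$ with $U\le q\le U^2$ and $\operatorname{dist}(qW/2,\Z)\le1/U$. Let $z=\lfloor1/(2W)\rfloor$, so that $\sin(\pi Wz)\ge1/2$. The set $F$ consists of the translates of $[\ell]^d$ along the first axis by
\[
qaU\quad(\text{center of star }a),\qquad q(aU+y)+z,\ y\in Y_a\quad(\text{its leaves}).
\]
Its diameter is at most $U^4$. Let $u_a$ and $u_{a,y}$ be the corresponding translates of $u$, and $\Pi_0$ the projection onto their span. Write $T_F=T_0+V$, where $T_0$ is the direct sum over the cubes. By \eqref{eq:b}, $\|V\|_F\lesssim N/q$.

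Two positions differ by $h=qk+\zeta$, with $k\in\Z\setminus\{0\}$ and $\zeta\in\{0,\pm z\}$. Since $\sin(\pi Wh)=\sin(\pi W\zeta)+O(|k|/U)$, \eqref{eq:kappa} gives
\[
\kappa(h)=\frac\alpha q\Big(\frac{\sin(\pi W\zeta)}k+O(N^4/U)\Big).
\]
For two leaves or two centers we have $\zeta=0$. For a leaf and the center of another star we have $|k|\ge U/2$. Put $\beta=\alpha\sin(\pi Wz)/q$ and
\[
V_0=\sum_a\sum_{y\in Y_a}\frac\beta y\big(u_a\otimes u_{a,y}+u_{a,y}\otimes u_a\big).
\]
Then $\|\Pi_0V\Pi_0-V_0\|_F\lesssim\beta N^5/U$. The matrix $V_0$ has exactly $m$ positive eigenvalues. They are $\beta(\sum_{y\in Y_a}y^{-2})^{1/2}\ge\beta/R=:3\gamma$, with eigenvectors
\[
v_a=\frac1{\sqrt2}\Big(u_a+\sum_{y\in Y_a}\omega_{a,y}u_{a,y}\Big).
\]
Let $J=[\mu+\gamma,\mu+2\gamma]$. Since $U^{-4}\le\gamma\lesssim N/U$, this interval has the stated length and location.

\smallskip
\noindent{\bf Step 3}. \emph{Perturbation}. Let $\Pi_1$ be the projection onto the top $s$ eigenvectors of $T_F$. By Lemma \ref{lem:pert} and the gap found in Step 1, $\|\Pi_1-\Pi_0\|_F\lesssim N^2/q$. The matrix $A=(T_F-\mu)\Pi_1$ satisfies $\|A\|_s\le\|V\|_s$ by Weyl's inequality. Moreover $\Pi_1A=A$ and $\Pi_0A=\Pi_0V\Pi_1$, so
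\[
A-\Pi_0V\Pi_0=\Pi_0V(\Pi_1-\Pi_0)+(\Pi_1-\Pi_0)A.
\]
Therefore $\|A-V_0\|_F\lesssim N^3/q^2+\beta N^5/U\lesssim\gamma N^{-7}$. For $\theta\in J$, $\Pi_F(\theta)$ is the spectral projection of $A$ for $(\theta-\mu,\infty)$. Lemma \ref{lem:pert} gives $n_F(\theta)=m$ and
\[
\Big\|\Pi_F(\theta)-\sum_av_a\otimes v_a\Big\|_F\lesssim N^{-7}.
\]
Finally, let $\xi=(\tau/q)e_1$ with $0\le\tau\le1$. On the cube at position $qk$ or $qk+z$, the multiplier $M_\xi$ equals $e^{2\pi ik\tau}+O(N/q)$. With $g_a=\langle X,u_a\rangle$ and $g_{a,y}=\langle X,u_{a,y}\rangle$, it follows that $Z_{\Pi_F(\theta)}(\xi)=\Psi(\tau)+O(N^{-7}\|X_{|F}\|_2^2)$, uniformly in $\tau$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
By \eqref{eq:easy}, only the last two terms of \eqref{eq:main} remain. Below, $c>0$ is a constant that is small compared with $c_1$.

\smallskip
\noindent{\bf Step 1}. \emph{Irregular tapers}. Let $E=\{x\in[\ell]^d:100\nmid x_1\}$. We choose $\ell$ and an admissible pair $(t,J)$ as follows.

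If $I\le\Lambda^4$, take $t=1$, $J=J_0$ and $\ell=\lceil C/W\rceil$. For large $C$, \eqref{eq:leak} and $\|\chi_{[\ell]^d}-\chi_E\|_2\le0.1\ell^{d/2}$ give $\|(1-B)\chi_E\|_2\le0.2\ell^{d/2}$. So $\|T_E\|_s\ge3/4$.

If $I>\Lambda^4$, take $t=\max\{\Lambda^3/I,W^{1/(d+1)}\}\le1/\Lambda$, $J=[t^d,2t^d]$ and $\ell=\lceil10t/W\rceil$. By \eqref{eq:b}, $\|T_E\|_s\ge(2W/\pi)^d|E|\ge3t^d$.

In both cases $\ell W\asymp t$ and $t^{d+1}\ge W$. Let $m=\lfloor cPW^d/t^d\rfloor\le crt$, and suppose first that $m\ge1$. Let $F$ consist of $m$ copies of $E$, placed along the first axis with gaps $N^3$. Then $N_{\partial F}\lesssim m\ell^d\lesssim cP$ and $|F|W^d\lesssim mt^d$. The interaction between the copies has norm at most $N^{-2}$, so
\[
m\le n_F(\theta)\le|F|W^d/\theta\lesssim m,\qquad\theta\in J.
\]
Thus Lemma \ref{lem:complete} applies. The set $F$ contains no $100$ consecutive points in the first direction, so $\|\nabla f\|_2\gtrsim\|f\|_2$ for every $f$ supported in $F$. Hence
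\[
\En(\Pi)\ge\En(\Pi_F(\theta))-O(1/N)\gtrsim m.
\]
By \eqref{eq:bias}, $\Risk^{1/2}\gtrsim(m+1)/K$. For $m=0$ this holds by \eqref{eq:easy}. Therefore
\[
\Risk^{1/2}\gtrsim\frac P{Nt^d}\gtrapprox\frac PN\min\big\{I^d,W^{-\frac d{d+1}}\big\}.
\]

\smallskip
\noindent{\bf Step 2}. \emph{Reduction to a lacunary series}. Let $S\equiv1$. Suppose that $F$ and $J$ are given by Lemma \ref{lem:star}, and that Lemma \ref{lem:complete} applies to them. The process $Z_{\Pi'}$ is independent of $X_{|F}$ and has constant mean $K-m$. Conditioning on $X_{|F}$ and using Jensen's inequality, we obtain
\begin{equation}\label{eq:red}
K\Risk^{1/2}\ge\E\|Z_\Pi-K\|_\infty\ge\E\max_\tau\Psi(\tau)-m-O(1/N).
\end{equation}
We shall also use that, for real numbers $x_j$,
\begin{equation}\label{eq:sidon}
\max_\tau\sum_{j=1}^px_j\cos(2\pi3^j\tau)\ge\frac12\sum_{j=1}^p|x_j|.
\end{equation}
This follows by integrating against the probability density $\prod_j(1+\operatorname{sgn}(x_j)\cos(2\pi3^j\tau))$.

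\smallskip
\noindent{\bf Step 3}. \emph{Many stars with one leaf}. Let $\ell$ be minimal with $\mu\ge\frac12-2\varepsilon$. In dimension one, adding a point to $[\ell]$ changes $B\chi_{[\ell]}B$ by an operator of norm $W$. Hence $\mu\le\frac12-2\varepsilon+dW$, and $(\mu,\mu+1/N)\subset J_0$ by \eqref{eq:standing}. Also $\ell W\lesssim1$ by \eqref{eq:leak}. Set
\[
p=\lfloor c\min\{D,r\}\rfloor\ge1,\qquad m=p\lfloor cr/p\rfloor\asymp r.
\]
Let each $Y_a$ be one of the singletons $\{3^j\}$, $1\le j\le p$, each of these being used $m/p$ times. Then $|F|W^d\lesssim cr$ and $N_{\partial F}\lesssim cP$, so Lemmas \ref{lem:star} and \ref{lem:complete} apply, with $t=1$. Here
\[
\Psi(\tau)=\Psi_0+\sum_{j=1}^px_j\cos(2\pi3^j\tau),
\]
where $\Psi_0$ does not depend on $\tau$ and has mean $m$. Each $x_j$ is a sum of $m/p$ independent products of two independent standard Gaussians. Comparing second and fourth moments gives $\E|x_j|\gtrsim\sqrt{m/p}$. By \eqref{eq:red} and \eqref{eq:sidon},
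\begin{equation}\label{eq:pairs}
\Risk\gtrsim\frac{mp}{K^2}\asymp\frac{r\min\{D,r\}}{K^2}.
\end{equation}
If $I\le\Lambda^4$, then $\overline D\lessapprox\min\{D,r\}$, and \eqref{eq:pairs} gives the last term of \eqref{eq:main}.

\smallskip
\noindent{\bf Step 4}. \emph{One star with many leaves}. Let $I>\Lambda^4$. Take $t=\max\{\Lambda^3/I,4W\}\le1/\Lambda$ and $\ell=\lceil2t/W\rceil$. By \eqref{eq:b} and the formula for the trace, $t^d\le\mu\le(3t)^d$. Set
\[
m=1,\qquad p=\lfloor c\min\{D,rt^{1-d}\}\rfloor,\qquad Y_1=\{3^p+3^j:1\le j\le p\}.
\]
Then $p\gtrapprox\overline D$, and $p$ is large because $D,r\ge\Lambda$. We have $|F|W^d\lesssim pt^d\le crt$ and $N_{\partial F}\lesssim p(t/W)^{d-1}\le cP$. So both lemmas apply again, now in case (b). All weights satisfy $\omega_{1,y}\ge1/(2\sqrt p)$. After factoring out $e^{2\pi i3^p\tau}$, \eqref{eq:sidon} gives
\[
\max_\tau\sqrt{2\Psi(\tau)}\ge\frac1{4\sqrt p}\sum_{y\in Y_1}|g_{1,y}|-|g_1|.
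\]
The right-hand side has mean $\gtrsim\sqrt p$, so $\E\max_\tau\Psi(\tau)\gtrsim p$. By \eqref{eq:red}, $\Risk\gtrapprox\overline D^2/K^2$. Since
\[
\overline D(r+\overline D)\le2\max\big\{r\min\{D,r\},\overline D^2\big\},
\]
this and \eqref{eq:pairs} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iso}]
If $W<P/N=C/L$, then $K\lesssim1$, and $\Risk\gtrsim1$ by \eqref{eq:easy}. Otherwise Theorem \ref{thm:main} applies, with $r\asymp(LW)^{d-1}$ and $\overline D\asymp\min\{D,r\}$. It gives
\[
\Risk\approx W^4+L^{-2}+(LW)^{-d}+\min\big\{D(LW)^{-d-1},(LW)^{-2}\big\}.
\]
The last two terms decrease with $W$. The larger of them equals $W^4$ at
\[
W=\max\Big\{L^{-\frac d{d+4}},\ \min\big\{(D/L^{d+1})^{\frac1{d+5}},L^{-\frac13}\big\}\Big\},
\]
which lies in $[C/L,1]$ for large $N$. This proves \eqref{eq:cor}. Statements (i) and (ii) follow by comparing exponents.
\end{proof}

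\begin{proof}[Proof of Corollary \ref{cor:rough}]
The last term of \eqref{eq:main} is $\lessapprox1/K$. Let $W_0=(P/N)^{(d+1)/(3d+2)}\ge P/N$. The hypothesis on $P$ gives $W_0\ge N^{-1/(d+4)}$ and $I\ge N/P\ge W_0^{-1/(d+1)}$. So, at $W=W_0$, the first term of \eqref{eq:main} is at most $W_0^4$, while the second and third equal $W_0^4$. The second term increases with $W$ and the third does not. Hence the infimum is $\approx W_0^4$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abro17} L.~D. Abreu and J.~L. Romero. MSE estimates for multitaper spectral estimation and off-grid compressive sensing. \emph{IEEE Trans. Inform. Theory}, 63, 2017.

\bibitem{anro20} J.~And\'en and J.~L. Romero. Multitaper estimation on arbitrary domains. \emph{SIAM J. Imaging Sci.}, 13, 2020.

\bibitem{crz13} T.~T. Cai, Z.~Ren, and H.~H. Zhou. Optimal rates of convergence for estimating Toeplitz covariance matrices. \emph{Probab. Theory Related Fields}, 156, 2013.

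\bibitem{gu82} X.~Guyon. Parameter estimation for a stationary process on a $d$-dimensional lattice. \emph{Biometrika}, 69, 1982.

\bibitem{him26} K.~Hughes, A.~Israel, and A.~Mayeli. Trace bounds for limiting operators on rough domains. arXiv:2607.02996, 2026.

\bibitem{krd21} S.~Karnik, J.~Romberg, and M.~A. Davenport. Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences. \emph{Appl. Comput. Harmon. Anal.}, 55, 2021. arXiv:2006.00427.

\bibitem{krd22} S.~Karnik, J.~Romberg, and M.~A. Davenport. Thomson's multitaper method revisited. arXiv:2103.11586, 2021.

\bibitem{ka} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.

\bibitem{kl26} A.~Kulikov and M.~Dam Larsen. Sharp estimates for eigenvalues of localization operators with applications to area laws. arXiv:2603.23832, 2026.

\bibitem{la93} H.~J. Landau. On the density of phase-space expansions. \emph{IEEE Trans. Inform. Theory}, 39, 1993.

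\bibitem{mrs24} F.~Marceca, J.~L. Romero, and M.~Speckbacher. Eigenvalue estimates for Fourier concentration operators on two domains. \emph{Arch. Ration. Mech. Anal.}, 248, 2024.

\bibitem{mrs26} F.~Marceca, J.~L. Romero, and M.~Speckbacher. Sample rates for covariance estimation on the sphere. arXiv:2612.37746, 2026.

\bibitem{risi95} K.~S. Riedel and A.~Sidorenko. Minimum bias multiple taper spectral estimation. \emph{IEEE Trans. Signal Process.}, 43, 1995.

\bibitem{rosp} J.~L. Romero and M.~Speckbacher. Spectral-norm risk rates for multi-taper estimation of Gaussian processes. arXiv:2110.06625, 2021.

\bibitem{ruve13} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.

\bibitem{slpo61} D.~Slepian and H.~O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty. I. \emph{Bell System Tech. J.}, 40, 1961.

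\bibitem{th82} D.~J. Thomson. Spectrum estimation and harmonic analysis. \emph{Proc. IEEE}, 70, 1982.

\bibitem{zw17} Z.~Zhu and M.~B. Wakin. Approximating sampled sinusoids and multiband signals using multiband modulated DPSS dictionaries. \emph{J. Fourier Anal. Appl.}, 23, 2017.

\bibitem{zy} A.~Zygmund. \emph{Trigonometric Series}. Cambridge University Press, second edition, 1959.

\end{thebibliography}
\end{document}
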